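# A Short Complexity Proof for a Wide Neighbourhood Infeasible-Interior-Point Algorithm over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Shang and Han proved that their wide neighbourhood infeasible-interior-point algorithm for linear programming over symmetric cones, started at a sufficiently large multiple of the identity, stops within $\mathcal O(\kappa r^{1.5}\log\varepsilon^{-1})$ iterations. Here $r$ is the rank, $\varepsilon$ is the relative accuracy, and $\kappa^2$ bounds a condition number of the scaling. We give a short proof of this theorem under the same assumptions and for the same parameters and step sizes. The proof moves the primal iterate to the identity and reads the centrality of the next iterate from an exact three-term formula. No condition number enters the estimates. Consequently, with a step size that does not depend on the scaling, every direction in the commutative class has the bound $\mathcal O(r^{1.5}\log\varepsilon^{-1})$, and the bound $\mathcal O(\sqrt r\log\varepsilon^{-1})$ from a feasible point of the neighbourhood.

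**Keywords** symmetric cone; Euclidean Jordan algebra; infeasible-interior-point method; wide neighbourhood; polynomial complexity

**2000 MR Subject Classification** 90C51; 90C05; 90C22; 90C25

## 1 Introduction

Linear, second-order cone and semidefinite programs are all linear programs over a symmetric cone $\mathcal K$ ($\mathcal K$-LP). Primal-dual interior-point methods for this class go back to Nesterov and Todd [12], and their treatment by Jordan algebras to Faybusovich [4]. Schmieta and Alizadeh [14] carried the commutative class of search directions of Monteiro and Zhang [11] over to $\mathcal K$-LP, and Rangarajan [13] allowed infeasible starting points. The wide neighbourhood bounds of [11,13,14] contain a factor $\kappa\ge\sqrt{\operatorname{cond}(G)}$, where the operator $G$ depends on the scaling. One can take $\kappa=1$ for the Nesterov-Todd (NT) direction and $\kappa=\mathcal O(\sqrt r)$ for the $xs$ and $sx$ directions.

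Ai [1] and Ai and Zhang [2] improved the complexity of wide neighbourhood methods. The method of [2] gives separate step sizes to the positive and negative parts of the Newton right-hand side. It was extended to semidefinite programming in [7], and related methods for symmetric cones appear in [8,10]. Liu, Shang and Han [9, Theorem 5.1] obtained the bound $\mathcal O(\kappa r^{1.5}\log\varepsilon^{-1})$ for an infeasible version, and that theorem is our subject. Smaller bounds are known for other algorithms. For example, the predictor-corrector method of [15] has $\mathcal O(r\log\varepsilon^{-1})$ for the NT direction and $\mathcal O(r^{1.5}\log\varepsilon^{-1})$ for the $xs$ and $sx$ directions.

The neighbourhood is defined through $Q_{x^{1/2}}s$, whereas the eleven lemmas of [9, Section 5.1] are organized around the Jordan product of the new iterates. That route needs three additional tools:

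- a condition number inequality for products of directions;
- a determinant and continuity argument to keep the iterates inside the cone;
- the comparison $\|(te-Q_{x^{1/2}}s)^+\|\le\|(te-x\circ s)^+\|$ of [8, Theorem 3.1].

The comparison also follows from a later majorization theorem of Gowda [5, Theorem 4.2], but this leaves the rest of the argument unchanged.

We use none of these tools. After $x$ is moved to the identity, the Newton equation becomes $Md+f=h$, where each eigenvalue of $M$ is a weighted mean of two eigenvalues of $Q_{x^{1/2}}s$. The scaling affects only the weights, and the proof works for all weights. The new value of $Q_{x^{1/2}}s-te$ is then a sum of three explicit terms. The first is a square, the second is handled by completing a square, and the third by Pythagoras' theorem (Lemma 5.4). This is the new step. The other three lemmas are short forms of known estimates, applied once to the whole step instead of to its two parts. The argument also shows that the factor $\kappa$ in [9] comes only from the step size chosen there.

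Section 2 lists the algebraic facts that we need. Sections 3 and 4 describe the problem and the algorithm. Section 5 contains the proof, and Section 6 summarizes the bounds.

## 2 Euclidean Jordan Algebras and Symmetric Cones

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle a,z\rangle=\operatorname{tr}(a\circ z)$. The operators $L_az=a\circ z$ and $Q_a=2L_a^2-L_{a^2}$ are self-adjoint. We use the following standard facts.

**Theorem 2.1** ([3, Theorems III.1.2 and IV.2.1]). *Every $a\in\mathcal J$ can be written as $a=\sum_{i=1}^r a_ic_i$, with real eigenvalues $a_i$ and a Jordan frame $c_1,\dots,c_r$. The frame determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$ with $\mathcal J_{ii}=\mathbb Rc_i$. On $\mathcal J_{ij}$, the operator $L_a$ acts as $(a_i+a_j)/2$, and hence $Q_a$ acts as $a_ia_j$.*

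**Proposition 2.1** ([3, Theorem III.2.1 and Proposition III.2.2]). *The cone $\mathcal K$ is self-dual. For invertible $a$, the map $Q_a$ is an automorphism of $\mathcal K$. By continuity, $Q_a\mathcal K\subseteq\mathcal K$ for every $a\in\mathcal J$.*

**Proposition 2.2** ([14, Theorem 27 and Proposition 21]). *The operators $L_x$ and $L_s$ commute if and only if $x$ and $s$ have a common Jordan frame. For $x,s,p\in\operatorname{int}\mathcal K$, the scaling $(x,s)\mapsto(Q_px,Q_{p^{-1}}s)$ preserves the eigenvalues of $Q_{x^{1/2}}s$.*

Write $\|a\|=(\sum a_i^2)^{1/2}$, $\|a\|_2=\max|a_i|$, $a^+=\sum\max(a_i,0)c_i$ and $a^-=a-a^+$. Theorem 2.1 and the inequality of arithmetic and geometric means give
$$\|a\circ z\|\le\|a\|_2\|z\|,\qquad\text{and}\qquad \|Q_{a^{1/2}}z\|\le\|a\circ z\|\quad\text{if }a\in\mathcal K.\tag{1}$$
The norm of an element of $\mathcal K$ is at most its trace, so
$$\|Q_az\|\le\langle e,Q_az\rangle=\langle a^2,z\rangle\qquad(a\in\mathcal J,\ z\in\mathcal K).\tag{2}$$
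For $a\in\mathcal K$ we have $\|a-z\|^2=\|a-z^+\|^2-2\langle a,z^-\rangle+\|z^-\|^2\ge\|z^-\|^2$, with equality at $a=z^+$. Hence
$$\phi(z):=\|z^-\|=\operatorname{dist}(z,\mathcal K).$$
As the distance to a convex cone, $\phi$ is subadditive and positively homogeneous, and $\phi(z)\le\|z\|$.

## 3 $\mathcal K$-LP Problems and Wide Neighbourhood

Given a linear map $A:\mathcal J\to\mathbb R^m$ and elements $b\in\mathbb R^m$, $c\in\mathcal J$, consider
$$\text{(P)}\ \ \min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\ \ \max\{\langle b,y\rangle:A^*y+s=c,\ s\in\mathcal K\}.$$
As in [9], we assume that $A$ is surjective and that both problems are strictly feasible. Optimal solutions $x^*$ and $(y^*,s^*)$ then exist, and $\langle x^*,s^*\rangle=0$.

We fix parameters in the range used in [9], where our $\tau$ is called $\tau_1$:
$$0<\tau\le\tfrac18,\qquad 0<\beta\le\tfrac12,\qquad \tau+\sqrt\tau\le\delta<1,\qquad \tau_2=(1-\beta)\tau.\tag{3}$$
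With $\mu=\langle x,s\rangle/r$, the wide neighbourhood is
$$\mathcal N(\tau,\beta)=\{(x,y,s):x,s\in\operatorname{int}\mathcal K,\ \|(\tau\mu e-Q_{x^{1/2}}s)^+\|\le\beta\tau\mu\}.$$
The norm in this definition equals $\phi(Q_{x^{1/2}}s-\tau\mu e)$. By Proposition 2.2, the neighbourhood is invariant under scaling.

## 4 Search Direction and Algorithm Framework

A direction in the commutative class is specified by some $p\in\operatorname{int}\mathcal K$ for which $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$ have a common Jordan frame. The NT, $xs$ and $sx$ directions correspond to $\tilde x=\tilde s$, $\tilde s=e$ and $\tilde x=e$, respectively. The operator $G=L_{\tilde s}^{-1}L_{\tilde x}$ is positive definite, and $\operatorname{cond}(G)$ is the ratio of its largest and smallest eigenvalues.

For step sizes $\alpha_1,\alpha_2\in[0,1]$, the step solves
$$\begin{aligned}
A\Delta x&=\alpha_1(b-Ax),\\
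A^*\Delta y+\Delta s&=\alpha_1(c-A^*y-s),\\
\tilde s\circ Q_p\Delta x+\tilde x\circ Q_{p^{-1}}\Delta s&=h:=\alpha_1(\tau\mu e-\tilde x\circ\tilde s)^-+\alpha_2(\tau\mu e-\tilde x\circ\tilde s)^+.
\end{aligned}\tag{4}$$
The solution is unique, because elimination leaves a system for $\Delta y$ with the positive definite operator $AQ_{p^{-1}}GQ_{p^{-1}}A^*$. By linearity, it is the combination of the two directions in [9, (13)–(15)].

Put $(x',y',s')=(x+\Delta x,y+\Delta y,s+\Delta s)$ and $\mu'=\langle x',s'\rangle/r$. The step multiplies both residuals $Ax-b$ and $A^*y+s-c$ by $1-\alpha_1$. The number $\nu$ below is the product of these factors.

**Algorithm 4.1** ([9]). *Input: $\varepsilon\in(0,1)$ and $(x^0,y^0,s^0)\in\mathcal N(\tau,\beta)$. Start at this point, with $\nu=1$ and $\mu_0=\langle x^0,s^0\rangle/r$.*

**Step 1** Stop if $\mu\le\varepsilon\mu_0$.

**Step 2** Select a scaling $p$ in the commutative class and a step size $\alpha_2$.

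**Step 3** Select $\alpha_1\in[\alpha_2\sqrt{\beta\tau/r},\,1]$ such that the solution of (4) satisfies
$$(x',y',s')\in\mathcal N(\tau,\beta),\qquad (1-\alpha_1)\nu\mu_0\le\mu'\le\big(1-(1-\delta)\alpha_1\big)\mu.\tag{5}$$

**Step 4** Replace $(x,y,s,\nu)$ by $(x',y',s',(1-\alpha_1)\nu)$ and return to Step 1.

Conditions (5) are [9, (22)–(24)]. We shall show that $\alpha_1=\alpha_2\sqrt{\beta\tau/r}$ satisfies them. Step 3 therefore includes the rule of [9] that takes the greatest admissible $\alpha_1$.

The infeasible starting point is also that of [9]. Let $\bar x$ and $(\bar y,\bar s)$ solve $A\bar x=b$ and $A^*\bar y+\bar s=c$ with $\|\bar x\|$ and $\|\bar s\|$ minimal. For a constant $\Psi>0$ and some optimal pair, we require $\rho>0$ and
$$x^0=s^0=\rho e,\qquad \|\bar x\|_2,\|\bar s\|_2\le\rho,\qquad \|x^*\|_2,\|s^*\|_2\le\Psi\rho.\tag{6}$$

## 5 Analysis of Polynomial Convergence

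We treat infeasible and feasible starts together. Put $C=5+4\Psi$ for the start (6), and $C=0$ for a feasible start. Define
$$\Omega=\sqrt2+C\sqrt{r/\tau_2},\qquad \bar\alpha=\frac{\sqrt\tau}{4\Omega^2}\le\frac1{20}.\tag{7}$$

### 5.1 Technical Lemmas

Fix an iterate $(x,y,s)$. By the initialization and (5), it lies in $\mathcal N(\tau,\beta)$, and $\nu\mu_0\le\mu$ with $0\le\nu\le1$. Throughout this subsection,
$$0<\alpha_2\le\bar\alpha,\qquad \alpha_1=\alpha_2\sqrt{\beta\tau/r},\qquad t=\tau\mu.\tag{8}$$
Our aim is to prove (5).

Write $\tilde x=\sum x_ic_i$ and $\tilde s=\sum s_ic_i$, and put
$$w=\tilde x\circ\tilde s,\qquad u=(w-te)^+,\qquad v=(te-w)^+.$$
These elements share the frame $c_1,\dots,c_r$, and $w=Q_{\tilde x^{1/2}}\tilde s$. Thus
$$w=te+u-v,\quad h=-\alpha_1u+\alpha_2v,\quad \|v\|\le\beta t,\quad u_i\le w_i,\quad w_i\ge\tau_2\mu\ge t/2.\tag{9}$$

We now apply $Q_{\tilde x^{-1/2}}Q_p$ to primal vectors and $Q_{\tilde x^{1/2}}Q_{p^{-1}}$ to dual vectors. This *normalization* preserves $\mathcal K$, primal-dual inner products and the neighbourhood. It sends $(x,s)$ to $(e,w)$. Let $(d,f)$ be the image of $(\Delta x,\Delta s)$.

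For $a=\sum a_ic_i$, let $M_a$ be the self-adjoint operator that acts on $\mathcal J_{ij}$ as the weighted mean
$$\frac{x_ja_i+x_ia_j}{x_i+x_j}.$$
Apply $Q_{\tilde x^{1/2}}L_{\tilde x}^{-1}$, which fixes every $c_i$, to the last equation of (4). The coefficient of $d$ becomes $Q_{\tilde x}L_{\tilde x}^{-1}L_{\tilde s}$. It acts on $\mathcal J_{ij}$ as $x_ix_j(s_i+s_j)/(x_i+x_j)$, so it equals $M_w$. Therefore
$$Md+f=h,\qquad M:=M_w=tI+M_u-M_v.\tag{10}$$

The first lemma is the usual estimate for infeasible methods; compare [6,13,16] and [9, Lemma 5.4].

**Lemma 5.1.** *There are $\xi,\zeta\in\mathcal K$ such that $\langle d+\alpha_1\xi,f+\alpha_1\zeta\rangle=0$ and $\langle w,\xi\rangle+\langle e,\zeta\rangle\le Cr\mu$.*

*Proof.* For a feasible start, take $\xi=\zeta=0$. For the start (6), work in the original variables and put $\xi=\nu(x^0-\bar x)$, $\zeta=\nu(s^0-\bar s)$. Their eigenvalues lie in $[0,2\nu\rho]$.

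The current residuals are $\nu$ times the initial ones. So $\Delta x+\alpha_1\xi$ and $x-\xi-x^*$ lie in $\ker A$, while $\Delta s+\alpha_1\zeta$ and $s-\zeta-s^*$ lie in the range of $A^*$. This gives the required orthogonality, and also $\langle x-\xi-x^*,s-\zeta-s^*\rangle=0$. Expanding the latter and dropping $\langle x,s^*\rangle+\langle x^*,s\rangle\ge0$, we get
$$\langle s,\xi\rangle+\langle x,\zeta\rangle\le r\mu+\langle\xi+x^*,\zeta+s^*\rangle\le r\mu+(4\nu^2+4\nu\Psi)r\rho^2\le Cr\mu,$$
since $\nu\rho^2=\nu\mu_0\le\mu$. Now normalize $\xi$ as a primal vector and $\zeta$ as a dual vector. □

The next lemma bounds the step in the weighted norm of [11,14]. Its use of traces follows [13, Lemma 4.1].

**Lemma 5.2.** *Both $\langle d,Md\rangle$ and $\langle f,M^{-1}f\rangle$ are at most $E:=\frac14\sqrt\tau\,\alpha_2\beta t$.*

*Proof.* Put $X=M^{1/2}d$, $Y=M^{-1/2}f$, $X_0=\alpha_1M^{1/2}\xi$, $Y_0=\alpha_1M^{-1/2}\zeta$ and $H=X+Y=M^{-1/2}h$. By Lemma 5.1, $X+X_0$ is orthogonal to $Y+Y_0$. If $P$ is the orthogonal projection onto the span of $X+X_0$, then $X=P(H+Y_0)-(I-P)X_0$. The same argument applies to $Y$, so
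$$\|X\|,\ \|Y\|\le\|H\|+\|X_0\|+\|Y_0\|.$$
By (8), $\alpha_1^2r\mu=\alpha_2^2\beta t$. Hence (9) gives
$$\|H\|^2=\sum_i\frac{\alpha_1^2u_i^2+\alpha_2^2v_i^2}{w_i}\le\alpha_1^2r\mu+2\alpha_2^2\beta^2t\le2\alpha_2^2\beta t.$$
The eigenvalue of $M$ on $\mathcal J_{ij}$ lies between $w_i$ and $w_j$, and hence between $\tau_2\mu$ and $w_iw_j/(\tau_2\mu)$. By (2) and Lemma 5.1,
$$\|X_0\|+\|Y_0\|\le\alpha_1\frac{\|Q_{w^{1/2}}\xi\|+\|\zeta\|}{\sqrt{\tau_2\mu}}\le\frac{\alpha_1Cr\mu}{\sqrt{\tau_2\mu}}=C\sqrt{r/\tau_2}\;\alpha_2\sqrt{\beta t}.$$
Thus $\|X\|^2$ and $\|Y\|^2$ are at most $\Omega^2\alpha_2^2\beta t\le E$. □

**Lemma 5.3.** *We have $(1-\alpha_1)\mu\le\mu'\le(1-(1-\delta)\alpha_1)\mu$.*

*Proof.* Since $Me=w$, equation (10) gives $\langle w,d\rangle+\langle e,f\rangle=\operatorname{tr}h$. Also $h=\alpha_1(te-w)+(\alpha_2-\alpha_1)v$. Therefore
$$r\mu'=\langle e+d,w+f\rangle=(1-\alpha_1+\alpha_1\tau)r\mu+(\alpha_2-\alpha_1)\operatorname{tr}v+\langle d,f\rangle.$$
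By (8), (9) and Lemma 5.2,
$$0\le(\alpha_2-\alpha_1)\operatorname{tr}v\le\alpha_2\sqrt r\,\beta t=\alpha_1\sqrt{\beta\tau}\,r\mu,\qquad |\langle d,f\rangle|\le E\le\tfrac14\alpha_1\tau r\mu.$$
Both claims follow, because $\tau+\sqrt{\beta\tau}+\tau/4\le\tau+\sqrt\tau\le\delta$. □

**Lemma 5.4.** *The point $(x',y',s')$ lies in $\mathcal N(\tau,\beta)$.*

*Proof.* The eigenvalues of $M$ are at least $t/2$, so (3), (7) and Lemma 5.2 give
$$E\le\frac{\alpha_2\beta t}{10},\qquad \|d\|^2\le\frac{2E}{t}\le\frac{\alpha_2}{10},\qquad \|d\|\le\frac1{10}.\tag{11}$$
In particular, $e+d\in\operatorname{int}\mathcal K$. Put $R=Q_{(e+d)^{1/2}}$ and $w'=R(w+f)$. By (9) and (10),
$$w+f=t(e-d)+z_1-z_2,\qquad z_1=(1-\alpha_1)u-M_ud,\qquad z_2=(1-\alpha_2)v-M_vd.$$
Since $R(e-d)=e-d^2$, we obtain the three-term formula
$$w'-te=-td^2+Rz_1-Rz_2.\tag{12}$$

*The first term* has norm at most $t\|d\|^2\le2E$.

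*For the second term we complete a square.* On $\mathcal J_{ij}$, the operator $M_u$ acts as $\theta_{ij}(u_i+u_j)$ for some $\theta_{ij}\in[0,1]$. Let $g=\sum_{i\le j}\theta_{ij}d_{ij}$, where $d_{ij}$ is the component of $d$ in $\mathcal J_{ij}$. Then $2u\circ g=M_ud$, and
$$2\langle g^2,u\rangle=\langle g,M_ud\rangle\le\langle d,M_ud\rangle\le\langle d,Md\rangle\le E.$$
With $\gamma=1-\alpha_1\ge19/20$, the identity $Q_{\gamma e-g}=\gamma^2I-2\gamma L_g+Q_g$ gives
$$\gamma z_1=Q_{\gamma e-g}u-Q_gu.$$
Since $RQ_{\gamma e-g}u\in\mathcal K$, it follows from (1) and (2) that
$$\phi(Rz_1)\le\gamma^{-1}\|RQ_gu\|\le\gamma^{-1}\|e+d\|_2\langle g^2,u\rangle\le E.$$

*For the third term we use Pythagoras' theorem.* By (1), $\|Rz_2\|$ is at most the norm of
$$(e+d)\circ z_2=(1-\alpha_2)v+(L_v-M_v)d-d\circ(\alpha_2v+M_vd).$$
The first two summands are orthogonal, because $L_v-M_v$ is self-adjoint and annihilates every $c_i$. Both $M_v$ and $L_v-M_v$ have operator norm at most $\|v\|\le\beta t$. Hence, by (11),
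$$\begin{aligned}
\|Rz_2\|&\le\beta t\Big(\sqrt{(1-\alpha_2)^2+\|d\|^2}+\alpha_2\|d\|+\|d\|^2\Big)\\
&\le\beta t\big(1-\alpha_2+\alpha_2\|d\|+2\|d\|^2\big)\le\beta t\big(1-\tfrac7{10}\alpha_2\big).
\end{aligned}$$

Adding the three estimates in (12) gives
$$\phi(w'-te)\le3E+\beta t\big(1-\tfrac7{10}\alpha_2\big)\le\beta t.$$
So every eigenvalue of $w'$ is at least $(1-\beta)t>0$, and $w+f=R^{-1}w'\in\operatorname{int}\mathcal K$.

Finally we pass from $\mu$ to $\mu'$ by homogeneity, as in [9, Lemma 5.7]. Lemma 5.3 gives $\sigma:=\mu'/\mu\in(0,1]$, so
$$\phi(w'-\tau\mu'e)=\phi\big(\sigma(w'-te)+(1-\sigma)w'\big)\le\sigma\beta t=\beta\tau\mu'.$$
Thus $(e+d,y',w+f)\in\mathcal N(\tau,\beta)$. Undoing the normalization proves the lemma. □

### 5.2 Polynomial Complexity

Let $\omega=\big(1+(1+\sqrt2)(5+4\Psi)\big)/\sqrt{\tau_2}$, the constant of [9, (33)]. Part (i) below is [9, Theorem 5.1].

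**Theorem 5.1.** *Under the assumptions of Section 3, run Algorithm 4.1 from the starting point (6), with any scalings in the commutative class.*

(i) *If $\alpha_2=\sqrt\tau/(\sqrt{\operatorname{cond}(G)}\,\omega^2r)$ and $\sqrt{\operatorname{cond}(G)}\le\kappa$ at every iteration, the algorithm stops within $\mathcal O(\kappa r^{1.5}\log\varepsilon^{-1})$ iterations.*

(ii) *If $\alpha_2=\bar\alpha$ at every iteration, it stops within $\mathcal O(r^{1.5}\log\varepsilon^{-1})$ iterations.*

*In both cases Step 3 can always be carried out. At termination, $\mu$ and the norms of both residuals are at most $\varepsilon$ times their initial values. The implied constants depend only on $\tau,\beta,\delta$ and $\Psi$.*

*Proof.* Suppose that $0<\underline\alpha\le\alpha_2\le\bar\alpha$ at every iteration. By Lemmas 5.3 and 5.4 and the inequality $\nu\mu_0\le\mu$, the value $\alpha_1=\alpha_2\sqrt{\beta\tau/r}$ satisfies (5). So Step 3 can be carried out. Every choice allowed there multiplies $\mu$ by at most $1-(1-\delta)\underline\alpha\sqrt{\beta\tau/r}$. The number of iterations is therefore at most
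$$\left\lceil\frac{\sqrt r\,\log\varepsilon^{-1}}{(1-\delta)\sqrt{\beta\tau}\;\underline\alpha}\right\rceil,\tag{13}$$
and at termination $\nu\le\mu/\mu_0\le\varepsilon$.

Since $2\sqrt2\le1/\sqrt{\tau_2}$, we have $2\Omega\le(1+2C)\sqrt{r/\tau_2}\le\omega\sqrt r$. Hence $\sqrt\tau/(\omega^2r)\le\bar\alpha$. Thus (13) applies with $\underline\alpha=\sqrt\tau/(\kappa\omega^2r)$ in case (i), and with $\underline\alpha=\sqrt\tau/(\omega^2r)$ in case (ii). □

We also recover [9, Corollary 5.2].

**Corollary 5.1.** *In case* (i), *the bound is $\mathcal O(r^{1.5}\log\varepsilon^{-1})$ for the NT direction and $\mathcal O(r^2\log\varepsilon^{-1})$ for the $xs$ and $sx$ directions.*

*Proof.* For these three directions $G$ equals $I$, $L_w$ and $L_w^{-1}$, respectively. Since $\tau_2\mu\le w_i\le r\mu$, we may take $\kappa=1$ for the first and $\kappa=\sqrt{r/\tau_2}$ for the other two. □

### 5.3 Complexity for Feasible Starting Points

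**Theorem 5.2.** *Under the assumptions of Section 3, run Algorithm 4.1 from a feasible point of $\mathcal N(\tau,\beta)$, with $\alpha_2=\sqrt\tau/8$ and any scalings in the commutative class. Then Step 3 can always be carried out, and the algorithm stops within $\mathcal O(\sqrt r\log\varepsilon^{-1})$ iterations. The implied constant depends only on $\tau,\beta$ and $\delta$.*

*Proof.* Here $C=0$, so $\bar\alpha=\sqrt\tau/8$. The first paragraph of the proof of Theorem 5.1 applies with $\underline\alpha=\bar\alpha$. □

This is the bound of [9, Theorem 5.2] without the factor $\kappa$. The step sizes differ from those outlined in [9, Section 5.3], and we make no claim about the latter.

## 6 Conclusions

We have proved the main theorem of [9] with four lemmas, using only basic facts about Euclidean Jordan algebras. Formula (12) deals directly with the element that defines the neighbourhood, and its estimate does not depend on the weights in $M$. This shortens the proof and gives one bound for the whole commutative class. Table 1 compares the results, under the assumptions of Theorems 5.1 and 5.2.

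**Table 1.** Order of the iteration bounds, with the factor $\log\varepsilon^{-1}$ omitted

| Start | Source | NT | $xs$/$sx$ | Commutative class |
|---|---|---|---|---|
| Infeasible, (6) | [9]; Theorem 5.1(i) | $r^{1.5}$ | $r^2$ | $\kappa r^{1.5}$ |
| Infeasible, (6) | Theorem 5.1(ii) | $r^{1.5}$ | $r^{1.5}$ | $r^{1.5}$ |
| Feasible | [9] | $\sqrt r$ | $r$ | $\kappa\sqrt r$ |
| Feasible | Theorem 5.2 | $\sqrt r$ | $\sqrt r$ | $\sqrt r$ |
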